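\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\Tr{\operatorname{Tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\QP}{Q^{2\to2}_{\operatorname{PPT}}}
\newcommand{\QL}{Q^{2\to2}_{\operatorname{LOCC}}}
\newcommand{\PL}{P^{2\to2}_{\operatorname{LOCC}}}
\newcommand{\Rm}{R^{2\to2}_{\max}}
\newcommand{\Em}{E^{2\to2}_{\max}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title{The PPT-assisted quantum capacity of the swap gate with collective dephasing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A swap gate whose two qubits suffer the same random phase is among the simplest noisy bipartite interactions. B\"auml, Das, and Wilde used it to illustrate their upper bounds on entanglement generation. In this paper, we determine its quantum capacity assisted by positive-partial-transpose-preserving (PPT-preserving) operations, for every distribution of the phase. The answer is a maximization over one real variable, and it is also a strong converse bound for secret key agreement. Achievability follows from a lower bound that holds for swaps of any finite dimension with arbitrary correlated dephasing. For qubits with a uniformly random phase, the capacity is $\log_2(3/2)$. This equals the bidirectional max-Rains information, so that bound cannot be improved there. The secret-key-agreement capacity of the same gate is strictly smaller.
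\end{abstract}

\maketitle

\textit{Introduction}---When two parties exchange quantum systems through a common medium, the noise in the two directions is usually correlated. A standard model is collective dephasing, in which every qubit acquires the same unknown phase \cite{PSE96}. Such an exchange is not a pair of point-to-point channels. It is a bidirectional channel, with an input and an output for each party \cite{BHLS03,CLL06}.

A single sender escapes collective dephasing by using only the states $\ket{01}$ and $\ket{10}$. Two separated senders have to correlate their inputs in order to favour these states, and doing so coherently costs entanglement. The capacity of the exchange therefore depends on the price of correlation.

Bennett \textit{et al.}\ found the entanglement capacity of unitary interactions, using protocols that reinvest part of their output \cite{BHLS03}. For noisy interactions, B\"auml, Das, and Wilde proved that the bidirectional max-Rains information $\Rm$ bounds the PPT-assisted quantum capacity, and that the bidirectional max-relative entropy of entanglement $\Em$ bounds the secret-key-agreement capacity \cite{BDW18,DBW20}. They also showed that bicovariant channels reduce to their Choi states. For the swap with collective dephasing, they evaluated $\Rm$ numerically and matched it with a protocol at one noisy parameter value. Fang and Fawzi later tightened the upper bound with the geometric R\'enyi divergence \cite{FF21}. Recent exact results concern negativity generation by unitaries \cite{LN26} and the PPT-assisted capacities of point-to-point Gaussian channels \cite{BP26}. To our knowledge, the capacity of the collectively dephased swap has remained unknown outside its bicovariant cases.

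In this paper, we find the PPT-assisted capacity of this two-qubit channel for every phase distribution. The main step is a lower bound. We show that for a dephased swap of any finite dimension, PPT-preserving operations can correlate the two inputs at a net price arbitrarily close to their mutual information. The input states come from a combinatorial lemma that lets us prescribe where partial transposition sends each matrix entry. A comparison with a simple channel built from local operations and classical communication (LOCC) gives the matching converse for qubits.

We then turn to secret key. We do not determine its capacity, but we bound it from both sides. For a uniformly random phase, we show that the first bound of \cite{BDW18} is attained and that the second is not.

\textit{The Capacity Formula}---All systems are finite dimensional and logarithms are binary. We write $H$ for entropy, $h_2$ for binary entropy, $\Phi_M$ for the maximally entangled state of Schmidt rank $M$, and $X^\Gamma$ for the transpose of $X$ on Bob's systems. A channel $\mathcal{P}$ is PPT-preserving if $X\mapsto\mathcal{P}(X^\Gamma)^\Gamma$ is a channel.

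We use the protocols of \cite{BDW18}. Alice and Bob start with no shared state. They use a channel $\cN_{A'B'\to AB}$ a total of $n$ times, and they apply PPT-preserving channels before, between, and after the uses. The final state must have fidelity at least $1-\varepsilon$ with $\Phi_M$. The capacity $\QP(\cN)$ is the supremum of the rates $\frac1n\log M$ achievable with $\varepsilon\to0$. Allowing only LOCC gives $\QL$. If in addition the target is a private state with $\log M$ key bits \cite{HHHO05}, we obtain the secret-key-agreement capacity $\PL$.

Let $\mu$ be a probability distribution of the phase $\phi$. Let $S$ be the two-qubit swap and $U_\phi=\operatorname{diag}(1,e^{i\phi})^{\otimes2}$. The swap with collective dephasing is
\begin{equation}
\cN_\mu(\rho)=\int d\mu(\phi)\,U_\phi S\rho SU_\phi^\dagger .
\end{equation}
It has the isometric extension $\ket{a,b}\mapsto\ket{b,a}\ket{e_{a+b}}$, where $\langle e_l|e_k\rangle=\int e^{i(k-l)\phi}d\mu(\phi)$. Writing $e_k=\kb{e_k}{e_k}$, we define
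\begin{equation}
\xi_q=q\,e_1+\tfrac{1-q}{2}(e_0+e_2),\quad F(q)=2h_2(q)-H(\xi_q).
\end{equation}
Our main result is the following.

\begin{theorem}\label{th:main}
For every phase distribution $\mu$, the PPT-assisted quantum capacity of the qubit swap with collective dephasing is
\begin{equation}
\QP(\cN_\mu)=C(\mu):=\max_{0\le q\le1}F(q).
\end{equation}
Moreover, $C(\mu)$ is a strong converse bound for both $\QP(\cN_\mu)$ and $\PL(\cN_\mu)$.
\end{theorem}

As an example, take the family plotted in \cite{BDW18}, in which a fixed phase $\phi$ is applied with probability $1-p$. Then $\xi_q$ is a qubit state, and
\begin{equation}
H(\xi_q)=h_2\!\left(\tfrac12+\sqrt{\tfrac14-p(1-p)(1-\gamma_q^2)}\right),
\end{equation}
with $\gamma_q=q+(1-q)\cos\phi$. The Choi state is maximally correlated, so its PPT-distillable entanglement is its coherent information $F(1/2)$ \cite{Rai01}. We have $F'(1/2)>0$ whenever $0<p<1$ and $\phi\notin\pi\mathbb{Z}$. In all of these cases, the capacity exceeds what can be distilled from the Choi state.

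At $p=1/2$ and $\phi=\pi/2$, the formula gives $C\approx1.221$, whereas $F(1/2)\approx1.189$. Here the Choi state has overlap $\cos^4(\pi/8)$ with the maximally entangled Choi state of $U_{\pi/4}S$. Hence both $\Rm$ and $\Em$ are at least $\log[4\cos^4(\pi/8)]\approx1.543$.

\textit{The Converse}---We first locate a maximizer $q_*$ of $F$. Every state satisfies
\begin{equation}
H(\xi)=\int_0^\infty dt\,\log\frac{\det(I+\xi/t)}{1+1/t},
\end{equation}
so that entropy increases with the elementary symmetric polynomials of the eigenvalues (cf.~\cite{MJ04}). For $\xi_q$, the polynomials of degree two and three are sums of principal minors of a weighted Gram matrix. They are therefore nonnegative combinations of $q(1-q)$, $(1-q)^2$, and $q(1-q)^2$. It follows that $H(\xi_q)\le H(\xi_{1-q})$ for $q\ge1/2$. Since also $F(1)=0<F(1/2)$, we can take $1/2\le q_*<1$.

Let $P_k$ project onto the inputs with $a+b=k$, and consider the following LOCC channel $\cM$. With probability $2q_*-1$, the parties apply $U_\phi$ with a shared uniform $\phi$ and then flip both qubits. Otherwise, they measure their qubits and exchange the results. Flipping both qubits acts as $S$ on the range of $P_1$. On that range, the measurement is an equal mixture of the identity and a phase flip. Thus, also in the presence of ancillas, every state $\rho'$ satisfies
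\begin{equation}\label{eq:dom}
\cM(\rho')\ge\sum_kc_k\,SP_k\rho'P_kS,
\end{equation}
where $c_1=q_*$ and $c_0=c_2=2(1-q_*)$.

We compare $\cN_\mu$ with the right side of \eqref{eq:dom}, in the spirit of the converse for point-to-point dephasing \cite{TWW17}. For $1<\alpha\le2$ and $\theta=1-1/\alpha$, the sandwiched R\'enyi divergence is
$D_\alpha(\rho\Vert\rho')=\theta^{-1}\log\Vert\rho'^{-\theta/2}\rho\rho'^{-\theta/2}\Vert_\alpha$.
It obeys data processing, does not increase when $\rho'$ increases, and decreases to the relative entropy $D$ as $\alpha\to1$ \cite{MDSFT13,WWY14}. We claim that
\begin{equation}\label{eq:chain}
D_\alpha(\cN_\mu(\rho)\Vert\cM(\rho'))\le D_\alpha(\rho\Vert\rho')+C_\alpha .
\end{equation}
Here $C_\alpha$ is the maximum, over distributions $\lambda$ on $\{0,1,2\}$, of
\begin{equation}
f_\alpha(\lambda)=\theta^{-1}\log\Big\Vert\sum_k\lambda_k^{1/\alpha}c_k^{-\theta}e_k\Big\Vert_\alpha .
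\end{equation}

To prove \eqref{eq:chain}, assume that its right side is finite. Put $\Delta(\cdot)=\sum_kP_k(\cdot)P_k$ and $X=\Delta(\rho')^{-\theta/2}\rho\,\Delta(\rho')^{-\theta/2}$. By \eqref{eq:dom}, the left side is at most $\theta^{-1}\log\Vert YY^\dagger\Vert_\alpha$, where $Y=\sum_kc_k^{-\theta/2}P_kX^{1/2}\otimes\langle\bar e_k|$ and the bar is complex conjugation. The same norm is that of
\begin{equation}
Y^\dagger Y=\sum_kX^{1/2}P_kX^{1/2}\otimes c_k^{-\theta}\bar e_k .
\end{equation}
The $\alpha\to\alpha$ norm of a completely positive map is attained on positive inputs and is unchanged by tensoring with an identity map \cite{DJKR06}. We apply this to $W\mapsto\sum_k\langle k|W|k\rangle c_k^{-\theta}\bar e_k$, whose norm is $2^{\theta C_\alpha}$. The result is $\Vert Y^\dagger Y\Vert_\alpha\le2^{\theta C_\alpha}\Vert\Delta(X)\Vert_\alpha$. Data processing under $\Delta$ now gives \eqref{eq:chain}.

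Next we evaluate the limit of $C_\alpha$. The number $f_\alpha(\lambda)$ is the divergence $D_\alpha$ of the matrix $[\sqrt{\lambda_k\lambda_l}\langle e_l|e_k\rangle]$ from $\operatorname{diag}(c_k\lambda_k)$. By Dini's theorem, it converges uniformly as $\alpha\to1$ to
\begin{equation}
f(\lambda)=H(\lambda)-H\Big(\sum_k\lambda_ke_k\Big)-\sum_k\lambda_k\log c_k .
\end{equation}
The first two terms form a conditional entropy, so $f$ is concave. It is invariant under $\lambda_0\leftrightarrow\lambda_2$, because reversing the order of the $\ket{e_k}$ conjugates their Gram matrix. We may thus restrict to $\lambda=(\frac{1-q}2,q,\frac{1-q}2)$, where
\begin{equation}
f=F(q)+D(q\Vert q_*)\le F(q_*)+D(q\Vert q_*).
\end{equation}
The binary relative entropy $D(q\Vert q_*)$ is of second order in $q-q_*$. A concave function that exceeded its value at $q_*$ would grow at first order from $q_*$. Hence $\max f=F(q_*)$ and $C_\alpha\to C(\mu)$.

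Finally, take any protocol and replace each use of $\cN_\mu$ by $\cM$. The output becomes a PPT state, whose overlap with $\Phi_M$ is at most $1/M$ \cite{Rai01}. In a key protocol it becomes separable, and it passes the privacy test with probability at most $1/M$ \cite{WTB17}. The actual output passes the relevant test with probability at least $1-\varepsilon$. Applying \eqref{eq:chain} to every use, and data processing to all other steps, we obtain
\begin{equation}
\frac1n\log M\le C_\alpha+\frac1{n\theta}\log\frac1{1-\varepsilon}.
\end{equation}
At any rate above $C(\mu)$, the fidelity therefore decays exponentially.

\textit{The Lower Bound}---We now allow arbitrary finite input alphabets. Let $\cX$ be the set of pairs $x=(a,b)$, and let $d=|\cX|$. A \emph{dephased swap} is a channel with isometric extension $\ket{a,b}\mapsto\ket{b,a}\ket{e_x}$, for arbitrary unit vectors $\ket{e_x}$.

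\begin{theorem}\label{th:lower}
For every dephased swap $\cN$ and every distribution $\pi$ on $\cX$,
\begin{equation}\label{eq:lower}
\QP(\cN)\ge H(a|b)_\pi+H(b|a)_\pi-H\Big(\sum_x\pi_xe_x\Big).
\end{equation}
\end{theorem}

For $\cN_\mu$, the choice $\pi_{01}=\pi_{10}=q/2$ and $\pi_{00}=\pi_{11}=(1-q)/2$ makes the right side equal to $F(q)$. So Theorem~\ref{th:lower} completes the proof of Theorem~\ref{th:main}.

The idea is to start from a product distribution $s$. We lower the weight of branch $x$ by a factor $K_x$ and attach $\log K_x$ ebits to that branch. The sum of the matrix entries between any two branches is then unchanged. If the partially transposed entries can be reassembled into the rank-one blocks that they form for $s$, the state remains cheap to prepare. After the swap, both parties hold $x$ and can recover the attached ebits.

To reassemble entries we use the following notion. A \emph{diagram} has finitely many disjoint finite sets, called \emph{cells}, whose elements are called \emph{slots}. It also has \emph{links}. A link consists of a sign $\zeta=\pm1$ and slots $(\alpha,\alpha';\beta,\beta')$, where $\alpha\ne\alpha'$ lie in one cell and $\beta\ne\beta'$ lie in another. The pairs $\{\alpha,\alpha'\}$ and $\{\beta,\beta'\}$ are its \emph{ends}. We require that no pair is an end of two links. A $\nu$-fold \emph{cover} has $\nu$ copies of each cell, and it replaces each link by $\nu$ links that match the copies of its two cells bijectively. A cover is again a diagram.

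\begin{lemma}\label{lem:glue}
Every diagram has a finite cover whose slots can be assigned mutually orthogonal vectors $\ket\alpha=\pm\ket\ell_{L_A}\ket r_{L_B}$, with $\ell$ and $r$ computational basis labels, such that every link satisfies
\begin{equation}\label{eq:link}
(\kb{\alpha}{\alpha'})^\Gamma=\zeta\,\kb{\beta}{\beta'} .
\end{equation}
\end{lemma}

Partial transposition is viewed as a rearrangement of edges in the theory of grid states \cite{LGS18}. Removing unwanted coincidences by passing to finite covers is a technique from combinatorial group theory (see \cite{ABO22}).

\textit{Proof.} Add unused slots so that all cells have the same size $m$. For each link, choose bijections $\varphi,\chi$ from its first cell to its second, with $\varphi(\alpha)=\chi(\alpha')=\beta$ and $\varphi(\alpha')=\chi(\alpha)=\beta'$. In a first cover, index the copies of a cell by all pairs $(f,g)$ of bijections from that cell to $\{1,\dots,m\}$. Along a link, match $(f,g)$ with $(f\varphi^{-1},g\chi^{-1})$. Each slot $\gamma$ now has a \emph{name} $(f(\gamma),g(\gamma))$. Either half of the name identifies the slot within its cell. The four slots of a link have names of the form
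\begin{equation}\label{eq:names}
(i_1,j_1),\ (i_2,j_2);\quad(i_1,j_2),\ (i_2,j_1).
\end{equation}

Let $\mathcal{E}$ be the set of links of the first cover. In a second cover, index the copies by $z\in\mathbb{Z}_2^{\mathcal{E}}$, and along the link $e$ match $z$ with $z+1_e$. On the resulting slots, let $\ell$ be the class under the equivalence relation generated by $\alpha\sim\beta$ and $\alpha'\sim\beta'$ for all links. Let $r$ be the class under the relation generated by $\alpha\sim\beta'$ and $\alpha'\sim\beta$. Then \eqref{eq:link} holds up to sign.

To prove orthogonality, suppose that $(\gamma,z)$ and $(\gamma',z')$ have the same $\ell$ and the same $r$. Then $\gamma$ and $\gamma'$ have the same name $(i,j)$. The two chains of equivalences give two walks in the first cover, from the cell of $\gamma$ to that of $\gamma'$. For both walks, the set of links crossed an odd number of times is the support $\mathcal{F}$ of $z+z'$. So at each end of a link in $\mathcal{F}$, some slot has first name $i$ and some slot has second name $j$.

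Suppose that $\mathcal{F}$ contains a link. By \eqref{eq:names}, these are two different slots at one of its ends. Every link of $\mathcal{F}$ attached to that cell must have the same pair as an end, so there is only one such link. A cell of odd degree in $\mathcal{F}$ is an endpoint of the walks. But the endpoints contain a slot named $(i,j)$, and this cell does not. Thus $\mathcal{F}$ is empty. It follows that $z=z'$, that the walks are closed, and that $\gamma=\gamma'$.

It remains to set the signs. For each $e\in\mathcal{E}$ with $\zeta=-1$, multiply by $(-1)^{z_e}$ the vectors of all slots that have the same first name as the first slot of $e$. On any link, this first name occurs either not at all or once at each end. The value $z_e$ differs between the two ends only on the copies of $e$. Exactly those links change sign. \hfill$\square$

We can now construct the input state.

\begin{lemma}\label{lem:state}
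Let $s$ be a product distribution of full support on $\cX$, and let $\delta>0$. Let $K_x$ be integers with $K:=\min_xK_x$ sufficiently large, and put
\begin{equation}
Z=\sum_x\frac{s_x}{K_x},\qquad\pi_x=\frac{s_x}{ZK_x}.
\end{equation}
There are a state $\tau$ and isometries $V_x$ into a system $L_AL_B$ such that
\begin{equation}\label{eq:norm}
\Vert(V_xV_{x'}^\dagger)^\Gamma\Vert_\infty\le(K_xK_{x'})^{-1/2}
\end{equation}
for all $x,x'$, and such that a PPT-preserving channel prepares
\begin{equation}\label{eq:sigma}
\sigma=\sum_{x,x'}\sqrt{\pi_x\pi_{x'}}\,\kb{x}{x'}_{A'B'}\otimes V_x\tau V_{x'}^\dagger
\end{equation}
exactly from $\Phi_N$, for some $N\le2^\delta/Z$.
\end{lemma}

The form \eqref{eq:sigma} is that of a twisted state \cite{HHHO05}. In the proof, we spread the weight evenly over many scales, as in embezzlement \cite{vDH03}. We also hide entries in Hadamard matrices, as in \cite{HPHH08}.

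\textit{Proof.} Fix a large integer $J$ and a Hadamard matrix $(\zeta_{ij})$ of large order $G$. We build a diagram in which each slot has a \emph{label} in $\cX$. On every link, the four labels will have the form
\begin{equation}\label{eq:labels}
(a,b),\ (a',b');\quad(a,b'),\ (a',b).
\end{equation}
For a vector $t=(t_x)_{x\in\cX}$ of nonnegative integers, set
\begin{equation}
n_t=2G^2\prod_xK_x^{t_x},\qquad w_t=\frac1{J^dn_t}.
\end{equation}
There are four kinds of cells.

(i) \emph{Sources.} For each $t\in\{0,\dots,J-1\}^{\cX}$, take $n_t$ sources of weight $w_t$. The weights sum to one. Each source has $K_x$ slots of label $x$, for every $x$. A pair of its slots with labels $x,x'$ is given the \emph{level} $t+1_x+1_{x'}$ and the \emph{mass}
\begin{equation}
w_t/(K_xK_{x'})=w_{t+1_x+1_{x'}}.
\end{equation}
The total mass of all unordered pairs in sources is at most $d^2/2$.

(ii) \emph{Bundles.} Let $t\in\{2,\dots,J-1\}^{\cX}$. At level $t$ there are $n_t$ pairs with given labels $x\ne x'$. There are $n_t(1-1/K_x)/2$ pairs with both labels equal to $x$. Take $n_t(1-1/K)/2$ bundles of level $t$ and mass $w_t$. This number is a multiple of $G^2$. A bundle has slots $(y,+)$ and $(y,-)$ of label $y$, for every $y\in\cX$.

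For all $a,b,a',b'$, link an unused source pair of level $t$ with labels $(a,b),(a',b')$ to the slots $((a,b'),+)$ and $((a',b),-)$ of the bundle, with sign $+1$. A bundle uses two pairs for each set of two different labels, and one pair for each repeated label. There are thus enough pairs. The bundles have total mass $\kappa/2$, where
\begin{equation}
\kappa=(1-1/K)(1-2/J)^d.
\end{equation}

(iii) \emph{Spares.} Link each remaining source pair, with sign $+1$, to a new two-slot cell of the same mass, labelled according to \eqref{eq:labels}. Each bundle uses $d^2$ pairs, so the spares have total mass at most $d^2(1-\kappa)/2$.

(iv) \emph{Sinks.} Consider the pairs of slots of equal sign within bundles. Divide them into batches of $G^2$ pairs that have the same level, sign, and labels. For each batch, take a sink with slots $\beta_1,\dots,\beta_G,\beta'_1,\dots,\beta'_G$, labelled according to \eqref{eq:labels}. Link the pairs of the batch bijectively to the pairs $(\beta_i,\beta_j')$, with signs $\zeta_{ij}$.

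Pass to the cover given by Lemma~\ref{lem:glue}, dividing all weights and masses by the number of copies. For a slot $\alpha$ of label $x$, put $\ket{\hat\alpha}=\sqrt{s_x}\ket x_{A'B'}\ket\alpha$. Since $s$ is a product distribution, \eqref{eq:labels} shows that these vectors also satisfy \eqref{eq:link}. With $u$ running over sources, of weights $w_u$, define
\begin{equation}
\tau=\sum_uw_u\kb uu,\quad
V_x=\frac1{\sqrt{K_x}}\sum_u\sum_{\substack{\alpha\in u\\ \text{of label }x}}\kb\alpha u .
\end{equation}
The $V_x$ are isometries because the slot vectors are orthonormal.

By \eqref{eq:link}, the operator $\sqrt{K_xK_{x'}}(V_xV_{x'}^\dagger)^\Gamma$ is a direct sum over cells. For $x=(a,b)$ and $x'=(a',b')$, its part on each bundle is
\begin{equation}
\kb{y,+}{y',-}+\kb{y,-}{y',+},
\end{equation}
where $y=(a,b')$ and $y'=(a',b)$. Its part on a spare is a partial permutation of the two slots. Its part on a source is zero or a projector. This proves \eqref{eq:norm}.

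For distinct slots of one source, the coefficient of $\kb{\hat\alpha}{\hat\alpha'}$ in $Z\sigma$ is the mass of the pair. Hence
\begin{equation}
Z\sigma^\Gamma=\Delta_0+\sum_vm_v\big(\kb{v_+}{v_-}+\kb{v_-}{v_+}\big).
\end{equation}
Here $\Delta_0$ is the diagonal part of $Z\sigma$, and $v$ runs over bundles and spares, of masses $m_v$. For a bundle, $\ket{v_\pm}$ is the sum of $\ket{\hat\beta}$ over its slots of sign $\pm$, which is a unit vector. For a spare, $\ket{v_\pm}$ are the vectors $\ket{\hat\beta}$ of its two slots. The operator
\begin{equation}
T=\Delta_0+\sum_vm_v\big(\kb{v_+}{v_+}+\kb{v_-}{v_-}\big)
\end{equation}
satisfies $T\ge\pm Z\sigma^\Gamma$ and $\Tr T\le Z+1+d^2(1-\kappa)$.

The off-diagonal part of $T^\Gamma$ lies in the sinks. A sink whose bundles have mass $m$ contributes
\begin{equation}
m\sum_{i,j}\zeta_{ij}\big(\kb{\hat\beta_i}{\hat\beta_j'}+\text{h.c.}\big)\ge-m\sqrt G\sum_\beta\kb{\hat\beta}{\hat\beta},
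\end{equation}
where the last sum is over its $2G$ slots. Let $-\Delta_1$ be the sum of the right sides over all sinks. Each equal-sign pair accounts for at most $2m/\sqrt G$ of $\Tr\Delta_1$. A bundle has fewer than $d^2$ such pairs, so $\Tr\Delta_1\le d^2/\sqrt G$. Since $\Delta_1$ is diagonal and nonnegative, $\Omega=T^\Gamma+\Delta_1$ obeys
\begin{equation}\label{eq:omega}
\Omega\ge0,\qquad\Omega^\Gamma\ge\pm Z\sigma^\Gamma .
\end{equation}

Put $N=\lceil\Tr\Omega/Z\rceil+1$ and $\omega=\Omega/\Tr\Omega$. As in \cite{APE03}, consider the channel that measures $\{\Phi_N,I-\Phi_N\}$ and prepares $\sigma$ or $\omega$, respectively. Its partial transpose tests for the symmetric and antisymmetric subspaces and prepares $[(N\mp1)\omega^\Gamma\pm\sigma^\Gamma]/N$. Both operators are positive by \eqref{eq:omega}, so the channel is PPT-preserving. Finally, $Z\le1/K$ gives
\begin{equation}
ZN\le1+3/K+d^2(1-\kappa+G^{-1/2}).
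\end{equation}
This is at most $2^\delta$ when $K$, $J$, and $G$ are large. \hfill$\square$

\textit{Proof of Theorem~\ref{th:lower}.} First let $\pi$ be as in Lemma~\ref{lem:state}. The parties prepare $\sigma$, make coherent local copies of $a$ and $b$, and use the channel. Each then holds the whole of $x$, and their state is
\begin{equation}
\sum_{x,x'}\rho_{xx'}\kb{x,x}{x',x'}\otimes V_x\tau V_{x'}^\dagger,
\end{equation}
where $\rho_{xx'}=\sqrt{\pi_x\pi_{x'}}\langle e_{x'}|e_x\rangle$. The matrix $\rho$ is a state with diagonal $\pi$ and entropy $H(\rho)=H(\sum_x\pi_xe_x)$.

Take $n$ copies, and let $x,x'$ now denote strings. Let $\Pi$ be a typical spectral projector of $\rho^{\otimes n}$, of rank $2^{nH(\rho)+o(n)}$. Let $P$ project onto the strings whose type is within $n^{-1/3}$ of $\pi$. Then $W=P\Pi P$ satisfies $\Tr[W\rho^{\otimes n}]\to1$. The diagonal of $\Pi$ is constant on each type class, since $\Pi$ commutes with permutations. Consequently,
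\begin{equation}
|W_{xx'}|\le\sqrt{W_{xx}W_{x'x'}}\le2^{-n[H(\pi)-H(\rho)]+o(n)}.
\end{equation}

With $V_x=\bigotimes_iV_{x_i}$, define
\begin{equation}
\hat W=\sum_{x,x'}W_{xx'}\kb{x,x}{x',x'}\otimes V_xV_{x'}^\dagger .
\end{equation}
This is an isometric image of $W\otimes I$. So $0\le\hat W\le I$, and the $n$ outputs pass the test $\hat W$ with probability $\Tr[W\rho^{\otimes n}]$. In $\hat W^\Gamma$, the $(x,x')$ term maps the block $\ket{x',x}$ to the block $\ket{x,x'}$. The norm of $\hat W^\Gamma$ is thus the largest norm of a single term. By \eqref{eq:norm}, it is at most $2^{-nR+o(n)}$, where
\begin{equation}
R=H(\pi)-H(\rho)+\sum_{x\in\cX}\pi_x\log K_x .
\end{equation}
If $0\le\hat W\le I$ and $\Vert\hat W^\Gamma\Vert_\infty\le1/M$, then a PPT-preserving channel produces $\Phi_M$ with fidelity equal to the probability of passing $\hat W$ \cite{Rai01}. Each use therefore yields $R$ ebits and consumes $\log N$. Because $ZK_x=s_x/\pi_x$, the gain satisfies
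\begin{equation}\label{eq:net}
R-\log N\ge H(\pi)-H(\rho)-D(\pi\Vert s)-\delta .
\end{equation}

We remove the initial entanglement by reinvestment \cite{BHLS03}. If the $\ket{e_x}$ are orthonormal, the right side of \eqref{eq:lower} is not positive. Otherwise, the Choi state has coherent information $\log d-H(\sum_xe_x/d)>0$. Hashing \cite{DW05} then supplies $\Phi_N^{\otimes n}$ from $O(n)$ uses, with vanishing error. Assume that the gain is positive. The parties run $k$ blocks of $n$ uses and pay for each block from the output of the previous one. Errors in trace distance add. Letting $n\to\infty$ and then $k\to\infty$ shows that the gain is an achievable rate.

Now let $\pi^*$ be any distribution of full support. Take $s$ to be the product of its marginals and $K_x=\lceil\Lambda s_x/\pi_x^*\rceil$. As $\Lambda\to\infty$, we have $\pi\to\pi^*$, and $H(\pi)-D(\pi\Vert s)$ tends to $H(a|b)_{\pi^*}+H(b|a)_{\pi^*}$. Letting $\delta\to0$ gives \eqref{eq:lower}. The remaining distributions follow by continuity. \hfill$\square$

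As an example in arbitrary dimension, suppose that the environment learns exactly a function $k(x)$. That is, $\ket{e_x}=\ket{k(x)}$. Then
\begin{equation}\label{eq:sandwich}
\Em(\cN)\le\QP(\cN),
\end{equation}
so the upper bound on secret key from \cite{BDW18} is an achievable rate under PPT assistance. To see this, recall that $\Em$ is the supremum, over pure product inputs with ancillas, of the least value of $\log\Tr Y$ among separable operators $Y$ that dominate the output. Let $s$ be the product distribution of $x$ in such an input, and put $\Sigma_k=\sum_{k(x)=k}\sqrt{s_x}$. Branch $k$ of the output is a sum of product vectors of norms $\sqrt{s_x}$. By the Cauchy--Schwarz inequality, it is dominated by a separable operator of trace $\Sigma_k^2$. On the other hand, the choice $\pi_x\propto\sqrt{s_x}\,\Sigma_{k(x)}$ gives $H(\pi)-H(\rho)-D(\pi\Vert s)=\log\sum_k\Sigma_k^2$. Since $D(\pi\Vert s)$ is at least the mutual information of $\pi$, Theorem~\ref{th:lower} implies \eqref{eq:sandwich}.

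\textit{Secret Key and LOCC Assistance}---We return to qubits. Under LOCC, the parties can prepare the pure input $\sum_x\sqrt{\pi_x}\ket x$ by entanglement dilution. For the symmetric distribution used above, it costs $E(q)=h_2(\frac12+\sqrt{q(1-q)})$ ebits. Copying, hashing, and reinvesting as before, we obtain
\begin{multline}\label{eq:locc}
\max_q\,[1+h_2(q)-H(\xi_q)-E(q)]\\
\le\QL(\cN_\mu)\le\PL(\cN_\mu)\le C(\mu).
\end{multline}
At $p=1/2$ and $\phi=\pi/2$, the choice $q=0.54$ places both capacities between $1.200$ and $1.222$. The last inequality in \eqref{eq:locc} can be strict, as we now show.

\begin{theorem}\label{th:uniform}
For the qubit swap with a uniformly random collective phase,
\begin{gather}
\QP=\Rm=\Em=\log\tfrac32,\label{eq:equal}\\
0.525<\QL\le\PL<\log\tfrac32 .
\end{gather}
\end{theorem}

\textit{Proof.} The $\ket{e_k}$ are orthonormal, so $F(q)=h_2(q)+q-1$. Its unique maximum is $\log\frac32$, at $q_*=2/3$. Then all $c_k$ equal $2/3$, and \eqref{eq:dom} says that $\frac32\cM-\cN_\mu$ is completely positive. This gives $\Em\le\log\frac32$. It also gives $\Rm\le\log\frac32$: in the semidefinite program of \cite[Eq.~(1)]{BDW18}, take $Y=0$ and let $V$ be the partially transposed Choi operator of $\frac32\cM$.

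Conversely, $\Rm\ge\QP$ \cite{BDW18}. The Choi state is a locally flagged mixture of an ebit, with probability $1/2$, and product states. This gives $\Em\ge\log(\frac12\cdot2+\frac12)$ and proves \eqref{eq:equal}. The bound $0.525$ follows from \eqref{eq:locc} at $q=0.56$.

For the strict upper bound, write a pure input with ancillas as a $2\times2$ block matrix $X=[X_{ab}]$. Its rows belong to Alice and its columns to Bob. Put $\pi_{ab}=\Vert X_{ab}\Vert_2^2$, $q=\pi_{01}+\pi_{10}$, and $\eta(Y)=-\Tr[YY^\dagger\log YY^\dagger]$. Averaged over the Kraus operators $SP_k$, the entanglement entropy increases by
\begin{equation}
g(X)=\sum_{a,b}\eta(X_{ab})-\eta(X)-H(a+b)_\pi .
\end{equation}
Each use thus raises the entanglement of formation by at most $\sup g$, and LOCC does not raise it. It dominates the squashed entanglement, which is at least $(1-o(1))\log M-o(1)$ for an approximate private state as $\varepsilon\to0$ \cite{Wil16}. Therefore $\PL\le\sup g$.

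We bound $g$ in two ways. By the Holevo bound, measuring $b$ lowers the average entanglement by at least $I(a;b)_\pi$. Measuring $a$ afterwards does not raise it. Hence $g(X)\le g_1(\pi)$, where
\begin{equation}
g_1(\pi)=H(a|b)+H(b|a)-H(a+b).
\end{equation}
Let $s$ be the product of the marginals of $\pi$. Jensen's inequality, applied first for fixed $k=a+b$ and then over $k$, gives
\begin{equation}
g_1(\pi)\le\log\sum_k\Sigma_k^2=\log(1+2\sqrt{s_{01}s_{10}})\le\log\tfrac32 .
\end{equation}
Equality requires uniform marginals, in which case $g_1=F(q)$. So equality holds only at the symmetric distribution $\pi^*$ with $q=2/3$.

The second bound uses Hanner's inequality for Schatten norms, proved in full by Hein\"avaara \cite{Hei25}. For $1\le t\le2$, it states that
\begin{multline}
\Vert Y+Y'\Vert_t^t+\Vert Y-Y'\Vert_t^t\\
\ge(\Vert Y\Vert_t+\Vert Y'\Vert_t)^t+\big|\Vert Y\Vert_t-\Vert Y'\Vert_t\big|^t .
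\end{multline}
Let $Y$ and $Y'$ be the block-diagonal and off-diagonal parts of $X$, so that $\Vert Y\pm Y'\Vert_t=\Vert X\Vert_t$. Equality holds at $t=2$. Differentiating there yields
\begin{equation}
\eta(Y)+\eta(Y')-\eta(X)\le1+h_2(q)-E(q).
\end{equation}
Thus $g(X)\le g_2(\pi):=1+h_2(q)-E(q)-H(a+b)$. At $\pi^*$ we have $g_2=\frac23-E(\frac23)<0.48$. The continuous function $\min\{g_1,g_2\}$ is therefore below $\log\frac32$ at every point of the compact simplex. Hence $\sup g<\log\frac32$. \hfill$\square$

The capacities in Theorem~\ref{th:uniform} are also those of the linear-optical Bell measurement, which announces one of the outcomes $\ket{00}$, $\ket{11}$, $(\ket{01}\pm\ket{10})/\sqrt2$. Applied to coherent copies of the inputs, either device implements the instrument $\{P_k\}$ with $k$ known to both parties, up to local corrections. Conversely, this instrument simulates either device by LOCC. When $k=1$, the parties flip both qubits for the swap, or measure both in the Pauli-$X$ basis for the Bell measurement. In particular, reinvestment takes this measurement beyond the half ebit per use of ordinary entanglement swapping. The entanglement that joint measurements produce from entangled inputs was studied earlier in \cite{BBKW09}.

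\textit{Summary and Outlook}---We have determined the PPT-assisted quantum capacity of the qubit swap with collective dephasing, for all phase distributions. This shows exactly how far the max-Rains bound of \cite{BDW18} can be lowered on that example. It can be lowered by more than $0.3$ ebits at $p=1/2$ and $\phi=\pi/2$, and not at all for a uniform phase. The formula also bounds secret key, although not tightly for a uniform phase.

We have not determined the LOCC-assisted capacities, and we do not know for which other dephased swaps Theorem~\ref{th:lower} is tight. The ancillas in Lemma~\ref{lem:state} are finite but very large, and it would be useful to know how small they can be. Lemma~\ref{lem:glue} makes no reference to the swap, so it may help with other tasks that involve PPT states.

\end{document}
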